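\documentclass[11pt, letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{setspace}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Step size and mixing time in a Markov equivalence class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Markov chains on the DAGs of a Markov equivalence class that have uniform stationary distribution and reverse at most $r$ edges in a step. For the worst class on $n$ vertices, we show that the logarithm of the best possible mixing time is
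\[\tfrac12\max\bigl\{0,\ (n-\sqrt{2r})\log n-n\log\log n\bigr\}+O(n\log\log\log n).\]
Thus the slow mixing that Bernstein and Tetali found for single edge flips persists, and is superexponential, even if a step may reverse $0.99\binom n2$ edges. Chains with polynomial mixing time on every class begin to exist at the sharp threshold $r=\binom n2-(1+o(1))\,n^2\log\log n/\log n$.

Keywords: Markov equivalence class; chordal graph; fastest mixing Markov chain
\end{abstract}

\maketitle

\section{Introduction}

A directed acyclic graph (DAG) specifies a statistical model through the conditional independences it imposes on variables attached to its vertices. Two DAGs specifying the same model are {\em Markov equivalent}. This happens exactly when they have the same underlying graph and the same {\em $v$-configurations}, which are the induced subgraphs $a\to b\leftarrow c$~\cite{VP}. Conditional independences cannot tell equivalent DAGs apart, so it is often necessary to average over an equivalence class or to sample from it.

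The edges whose direction varies within a class form a chordal graph $G=(V,E)$. The members of the class correspond to the acyclic orientations of $G$ without $v$-configurations, and every chordal graph arises in this way~\cite{AMP}. Below, {\em orientation} always means one of this kind, that is, an acyclic orientation in which the parent set $\pa(v)$ of each vertex is a clique. Write $\Omega=\Omega(G)$ for the set of orientations, and $d(x,y)$ for the number of edges on which $x,y\in\Omega$ differ.

Bernstein and Tetali~\cite{BT} analyzed the random walk on $\Omega$ that flips one edge at a time. They gave a condition for it to mix rapidly, and showed that it needs time exponential in $n=|V|$ when $G$ consists of two half overlapping cliques. The obvious way to improve such a walk is to let it change more edges at once. We determine how much this can achieve in the worst case.

Call a Markov chain $P$ on $\Omega$ {\em $r$-local} if the uniform distribution is stationary and $P(x,y)=0$ whenever $d(x,y)>r$. The chain need not be reversible, and it may depend on $G$ in any way. Its mixing time $t_{\mix}$ is the first time at which the total variation distance to uniform is at most $1/4$ from every starting state. Define
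\[T(n,r)=\max_G\ \min_P\ t_{\mix}(P),\qquad h=h(n,r)=\tfrac12\Bigl(\bigl(n-\sqrt{2r}\bigr)\log n-n\log\log n\Bigr),\]
where $G$ runs over chordal graphs on $n$ vertices and $P$ over $r$-local chains on $\Omega(G)$. Logarithms are natural.

\begin{thm}\label{main}
There is an absolute constant $C$ such that the following hold for all sufficiently large $n$ and all integers $1\le r\le\binom n2$.
\begin{enumerate}
\item[(a)] $\log T(n,r)\ge h-Cn$. This is witnessed by a connected interval graph depending on $n$ and $r$.
\item[(b)] $\log T(n,r)\le\max\{h,0\}+Cn\log\log\log n$.
\item[(c)] If $h\le -Cn\log\log\log n$, then $T(n,r)\le n^{1+2/\log\log n}$.
\end{enumerate}
\end{thm}

Substituting for $r$ gives the trade-off between step size and mixing time, and the location of the threshold.

\begin{cor}\label{threshold}
Fix $0<\alpha<1$ and $\kappa>0$. If $r=\lfloor\alpha\binom n2\rfloor$, then $T(n,r)=(n!)^{(1-\sqrt\alpha)/2+o(1)}$. If $r=\lfloor\binom n2-\kappa n^2\log\log n/\log n\rfloor$, then
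\[T(n,r)\le n^{1+o(1)}\quad\text{for }\kappa<1,\qquad T(n,r)=(\log n)^{(\kappa-1+o(1))n/2}\quad\text{for }\kappa>1.\]
\end{cor}

So there are classes on which every rapidly mixing chain with uniform stationary distribution must sometimes reverse an edge between almost every pair of vertices in a single step. Parts (b) and (c) show that this lower bound cannot be improved beyond the error term. They assert that suitable chains exist, and say nothing about the cost of computing a step.

The proof takes four sections. Section~\ref{cells} covers $\Omega$ by at most $2^n$ products of symmetric groups, called cells. Section~\ref{lower} constructs the interval graphs for part (a). Their bottleneck has tiny measure and is too wide to be jumped. Section~\ref{interp} joins any two cells of any chordal graph by a sequence of cells, and bounds the distance across a stretch of small cells in that sequence. Section~\ref{upper} turns these sequences into the chains for parts (b) and (c).

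That single flips connect a class goes back to Chickering~\cite{Ch}, and a class can even be listed so that consecutive members differ in at most three edges~\cite{WLBL}. The time that local moves need to cross a class also arises in the analysis of structure learning~\cite{ZC}. Since~\cite{BT} appeared, exact samplers have been given by Talvitie and Koivisto~\cite{TK} and, in polynomial time, by Wien\"obst, Bannach and Li\'skiewicz~\cite{WBL}. The obstruction in Theorem~\ref{main} is therefore geometric rather than computational. The example in~\cite{BT} is the only earlier mixing time lower bound we know in this setting. Lower bounds for all chains that change a small fraction of the coordinates are familiar from spin systems, as in Dyer, Frieze and Jerrum~\cite{DFJ}. Optimizing over chains with prescribed moves is the fastest mixing problem of Boyd, Diaconis and Xiao~\cite{BDX}, which Roch~\cite{Roch} and Olesker-Taylor and Zanetti~\cite{OZ} relate to vertex expansion. Our lower bound is of that type. The general converse in~\cite{OZ} loses a factor of two in the exponent, so we prove the upper bounds with paths instead.

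Throughout, $n$ is sufficiently large and implied constants are absolute. We abbreviate
\[L=\log n,\qquad L_2=\log L,\qquad L_3=\log L_2,\qquad \Lambda=L-L_2,\qquad \eta=L_2/L.\]
Since $\sqrt{1+2\eta}=1+\eta+O(1/L)$ and $\sqrt{2r}\le n$,
\begin{equation}\label{hform}
\tfrac12\Bigl(n-\sqrt{2r(1+2\eta)}\Bigr)\Lambda=h+O(n).
\end{equation}

\section{Blocks and Cells of a Chordal Graph}\label{cells}

This section describes the product pieces from which $\Omega$ is built. They are versions of the products of permutohedra in~\cite{BT}, and are close to the residuals of Squires et al.~\cite{Squires} and the clique blocks of Porwal, Srivastava and Sinha~\cite{PSS}. We define them without fixing a tree decomposition, and prove the facts we use.

\begin{defn}
A {\em block} of an orientation is a non-empty set $R=\{v_1,\dots,v_b\}$ with $\pa(v_{i+1})=\pa(v_i)\cup\{v_i\}$ for $1\le i<b$. Put $\pa(R)=\pa(v_1)$. The {\em closure} of $R$ is the clique $\overline R=\pa(R)\cup R$.
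\end{defn}

An orientation orders each clique linearly. Note that the predecessor of $v$ in a block, if there is one, is the last vertex of the clique $\pa(v)$.

Suppose $V$ is partitioned into blocks of an orientation. List the blocks according to the positions of their first vertices in a topological order. An edge entering $R$ comes from $\pa(R)$, so all edges between blocks point forward in this list. We may therefore reorder each block arbitrarily. The result is again an orientation, in which the same sets are blocks with the same closures. Call the set of $\prod_R|R|!$ orientations obtained in this way a {\em box}. An adjacent transposition within a block flips one edge. Two vertices are {\em tied} in a box if they lie in the same block of its partition. A box is a {\em cell} if the closure of each of its blocks is a maximal clique.

\begin{lem}\label{merge}
In any box, each maximal clique is the closure of exactly one block. If the closure of a block $R$ is not maximal, then another block $R'$ has $\pa(R')=\overline R$, so that $R$ and $R'$ can be merged into a block with closure $\overline{R'}$.
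\end{lem}
\begin{proof}
Fix an orientation in the box. Let $v$ be the last vertex of a maximal clique $K$, and let $R$ be the block containing $v$. Then $K\subseteq\pa(v)\cup\{v\}\subseteq\overline R$, so $K=\overline R$. The block is unique because every block contains the last vertex of its closure.

Now suppose $\overline R$ is not maximal, and let $v$ be the last vertex of $R$. Among the vertices outside $\overline R$ that are adjacent to all of $\overline R$, let $w$ be the first in a topological order. As $w\notin\pa(v)$, we have $v\to w$, and acyclicity gives $\overline R\subseteq\pa(w)$. Any further parent of $w$ would be adjacent to all of $\overline R$ and would precede $w$. Hence $\pa(w)=\overline R$. A predecessor of $w$ in its block would have to be $v$, which is last in its own block. So $w$ is the first vertex of a block $R'$, as required.
\end{proof}

Starting from singletons and merging shows that every orientation lies in a cell. Also, a box is a cell exactly when it has as many blocks as $G$ has maximal cliques.

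We will pass to induced subgraphs as follows. Let $X$ be a cell, and let $S$ be a non-empty set of vertices that lie in a maximal clique $K$ and in no other maximal clique. Let $B$ be the block of $X$ with closure $K$. No other closure meets $S$, so $S\subseteq B$. Placing $S$ last in $B$ and then deleting it changes no remaining parent set. This gives a box of $G-S$ in which only $B\setminus S$ can have a non-maximal closure. After at most one merge we obtain a cell of $G-S$. We call this operation {\em removing $S$ from $X$}, making a fixed arbitrary choice when several merges are possible.

\begin{lem}\label{count}
A chordal graph on $n$ vertices has at most $2^n$ cells.
\end{lem}
\begin{proof}
A chordal graph has a vertex $v$ whose neighborhood $N(v)$ is a clique. By induction it suffices to show that a cell $X'$ of $G-v$ arises by removing $v$ from at most two cells $X$. Let $Q\cup\{v\}$ be the block of $v$ in $X$, with $v\notin Q$. If $Q$ is empty, then $X$ is $X'$ with $v$ added as a sink. Otherwise the last block of $X'$ that meets $N(v)$ is either $Q$, or $Q\cup R'$ with $\pa(R')=N(v)$. In both cases its intersection with $N(v)$ is $Q$. So $X$ is recovered by splitting $Q$ off the front of this block and adding $v$ to $Q$.
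\end{proof}

\section{A Wide Bottleneck on Interval Graphs}\label{lower}

This section proves Theorem~\ref{main}(a). The graph has a central clique, made of about $\log n$ equal parts, and a clique at each end. An orientation starting at the left end must put the parts in one order, and an orientation starting at the right end must put them in the opposite order. This makes the two kinds far apart. An orientation starting in the middle has more freedom in the central clique, but it is forced to order most of both end cliques almost completely. This makes the middle kind rare.

Set
\[g=\lceil L\rceil,\qquad \mu=\left\lceil\frac{\sqrt{2r}}{(g-1)\sqrt{1+2\eta}}\right\rceil,\qquad a=\left\lceil\frac{\mu\log g}{g\Lambda}\right\rceil .\]
Write $n=g\mu+2+2(g+1)\ell+f$ with integers $\ell$ and $0\le f<2(g+1)$, and put $k=g(\ell-ga)$. Since $(\log g)/\Lambda=\eta+O(1/L)$,
\[g\mu+2g^2a=(1+2\eta)g\mu+O(n/L)=\sqrt{2r(1+2\eta)}+O(n/L).\]
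Also $2k=n-g\mu-2g^2a+O(n/L)$, so \eqref{hform} gives
\begin{equation}\label{kh}
k\Lambda=h+O(n).
\end{equation}
Part (a) is trivial unless $h\ge Cn$, so we may assume $k>0$, that is, $\ell>ga$.

Each vertex $v$ of $G$ is assigned an interval of integers $[\lambda(v),\rho(v)]\subseteq[-\ell,\ell]$, and two vertices are adjacent when their intervals meet. The $n$ vertices are:
\begin{itemize}
\item one {\em link} with interval $[i-1,i]\cap[-\ell,\ell]$, for each $-\ell\le i\le\ell+1$;
\item $g$ vertices with interval $[-\ell,-s]$ and $g$ with interval $[s,\ell]$, for each $1\le s\le\ell$;
\item a set $M_j$ of $\mu$ vertices with interval $[-(g-j)a,(j-1)a]$, for each $1\le j\le g$;
\item $f$ vertices with interval $\{0\}$.
\end{itemize}
The graph is connected and chordal, and it is symmetric under $i\mapsto-i$. Its maximal cliques are the sets $K_i$ of vertices whose interval contains $i$. Let $\Omega_i$ be the set of orientations in which no edge enters $K_i$ from outside. The first block of a cell has no parents and so is a maximal clique. Hence the sets $\Omega_i$ cover $\Omega$. Let $E_j=\{v:\lambda(v)=j\}$ and $F_j=\{v:\rho(v)=j\}$.

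\begin{prop}\label{forced}
In every orientation in $\Omega_i$, an edge $uv$ is directed $u\to v$ if $\lambda(v)>\max\{\lambda(u),i\}$ or $\rho(v)<\min\{\rho(u),i\}$. Moreover,
\[|\Omega_i|=|K_i|!\,\prod_{j>i}|E_j|!\,\prod_{j<i}|F_j|!\,.\]
\end{prop}
\begin{proof}
By symmetry it is enough to treat the first condition, and we use induction on $\lambda(u)$. If $\lambda(u)\le i$, then $u\in K_i$ and $v\notin K_i$, so $u\to v$. Otherwise let $z$ be the link with interval $[\lambda(u)-1,\lambda(u)]$. By induction $z\to u$. As $z$ is not adjacent to $v$, we must have $u\to v$.

The sets $K_i,E_{i+1},\dots,E_\ell,F_{i-1},\dots,F_{-\ell}$ partition $V$, and we have just determined every edge between different parts. Conversely, list the parts in this order and order each part arbitrarily. The earlier neighbors of a vertex in the part $E_j$ or $F_j$ all lie in $K_j$. So directing all edges forward gives a member of $\Omega_i$.
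\end{proof}

Let $\Omega^-$, $\Omega^0$ and $\Omega^+$ be the unions of the $\Omega_i$ over $i\le-ga$, over $|i|<ga$, and over $i\ge ga$, respectively.

\begin{prop}\label{wide}
If $x\in\Omega^-$ and $y\in\Omega^+$, then $d(x,y)>r$.
\end{prop}
\begin{proof}
Suppose $\lambda(u)<\lambda(v)\le\rho(u)<\rho(v)$, with $\lambda(v)>-ga$ and $\rho(u)<ga$. By Proposition~\ref{forced}, $u\to v$ in $x$ and $v\to u$ in $y$. This applies to the $\binom g2\mu^2$ edges between different sets $M_j$. It applies when $v\in M_j$ and $u$ has interval $[-\ell,-s]$ with $1\le s\le(g-j)a$, which gives $\binom g2\mu ga$ edges. It also applies to the mirror images of these. As $ga\ge\eta\mu$,
\[d(x,y)\ge\binom g2\mu(\mu+2ga)>\tfrac12(g-1)^2\mu^2(1+2\eta)\ge r.\qedhere\]
\end{proof}

\begin{prop}\label{deep}
$|\Omega^0|\le e^{-h+O(n)}|\Omega^-|$.
\end{prop}
\begin{proof}
Let $0\le s<ga$. The clique $K_{-s}$ contains exactly $j=g-\lceil s/a\rceil$ of the sets $M_1,\dots,M_g$, and it has at most $gs+j\mu+2+f$ vertices. Also $|K_{-\ell}|=g\ell+2$, and $|F_i|=g+1$ for $-\ell\le i<0$. Put $w=g(\ell-s)$, so that $w\ge k+jga$. By Proposition~\ref{forced},
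\[\frac{|\Omega_{-s}|}{|\Omega_{-\ell}|}\le n^f\,\frac{(gs+j\mu+2)!\,\bigl((g+1)!\bigr)^{\ell-s}}{(g\ell+2)!\,(\mu!)^j}
\le n^f2^n\,\frac{(j\mu)!}{(\mu!)^j}\,\frac{(g+1)^w}{w!}.\]
Now use $(j\mu)!/(\mu!)^j\le g^{j\mu}$, $\,g+1\le2L$ and $w!\ge n^we^{-n}$. The logarithm of the ratio is at most
\[j\mu\log g-w\Lambda+O(n)\le j(\mu\log g-ga\Lambda)-k\Lambda+O(n)\le-k\Lambda+O(n).\]
The claim follows from \eqref{kh}, as $|\Omega_s|=|\Omega_{-s}|$ and there are fewer than $n$ sets $\Omega_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Let $P$ be $r$-local and let $\pi$ be uniform. The bottleneck bound \cite[Theorem~7.3]{LPW}, which does not require reversibility, says that if $0<\pi(S)\le1/2$ then
\[t_{\mix}\ge\frac{\pi(S)}{4\sum_{x\in S,\,y\notin S}\pi(x)P(x,y)}.\]
Take $S=\Omega^-$. It is disjoint from $\Omega^+$ and has the same size, so $\pi(S)\le1/2$. By Proposition~\ref{wide}, a step leaving $S$ ends in $\Omega^0$. By stationarity, the sum in the denominator is therefore at most $\pi(\Omega^0)$. Proposition~\ref{deep} gives $t_{\mix}\ge e^{h-O(n)}$.
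\end{proof}

\section{Interpolating Between Two Cells}\label{interp}

From now on $G$ is any chordal graph on $n$ vertices, and $c$ is its number of maximal cliques. Fix two cells $X$ and $Y$. We will turn $X$ into $Y$ by installing the blocks of $Y$ one at a time, starting from the last.

List the blocks of $Y$ as $R_1,\dots,R_c$, with edges between blocks pointing forward. Put $U_j=R_1\cup\dots\cup R_j$ and $t_j=|U_j|$. By Lemma~\ref{merge}, the maximal cliques of $G[U_j]$ are $\overline R_1,\dots,\overline R_j$, with closures taken in $Y$. Only the last of these meets $R_j$. So we can define cells $X_j$ of $G[U_j]$ by setting $X_c=X$ and removing $R_j$ from $X_j$ to get $X_{j-1}$. The cell $X_0$ has no blocks.

Let $B_j\supseteq R_j$ be the block of $X_j$ with closure $\overline R_j$, and put $\beta_j=|B_j|$ and $Q_j=B_j\setminus R_j$. The number of blocks drops by one at each step. Thus either $Q_j$ is empty and the block $B_j$ disappears, or $Q_j$ merges with another block $R_j'$. In particular, two tied vertices stay tied until one of them is removed.

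For $1\le j\le c$, let $Z_j$ consist of the orientations that agree with a member of $X_j$ on $G[U_j]$ and with a member of $Y$ on all other edges. No edge enters $U_j$ in $Y$, so any such combination is an orientation. Thus $Z_j$ is a cell of $G$, whose blocks are those of $X_j$ together with $R_{j+1},\dots,R_c$. We have $Z_c=X$ and $Z_1=Y$.

For $j\ge2$, splitting the block $B_j$ of $Z_j$ into $Q_j$ followed by $R_j$ gives a box $I_j$. Splitting the block $Q_j\cup R_j'$ of $Z_{j-1}$ into $Q_j$ followed by $R_j'$ gives the same box. If $Q_j$ is empty, then $I_j=Z_j=Z_{j-1}$. In all cases
\begin{equation}\label{overlap}
|I_j|\ge2^{-n}\max\{|Z_j|,|Z_{j-1}|\}.
\end{equation}

\subsection{Sizes of the intermediate cells}

Put $\tau=8\eta n^2$. Call the index $j$ {\em tight} if $B_j$ contains at most $\tau$ pairs tied in $X$ and at most $\tau$ pairs tied in $Y$. Let $\eta_j=\eta$ if $j$ is tight, and $\eta_j=0$ otherwise. Let $\delta_j$ be the number of vertices in blocks of $X_j$ of size at least $n^{0.9}$, and define
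\[k_j=\min\bigl\{\,t_j-(1+\eta_j)\beta_j,\ \ n-t_j-\eta_j\beta_j,\ \ t_j-\tfrac78\delta_j\,\bigr\}.\]

\begin{prop}\label{size}
There is an absolute constant $C_0$ such that, for $1\le j\le c$,
\[|Z_j|\ge\min\{|X|,|Y|\}\,\exp(-k_j\Lambda-C_0nL_3).\]
\end{prop}
\begin{proof}
Let $\psi(0)=0$ and $\psi(b)=\Lambda+\log b!$ for $b\ge1$. For a cell $Z$, let $\Psi(Z)$ be the sum of $\psi(|R|)$ over its blocks. All cells of $G$ have $c$ blocks, so any two satisfy $\log(|Z|/|Z'|)=\Psi(Z)-\Psi(Z')$. From $\Lambda^be^{-\Lambda}\le b!\le b^{b-1}$ and $e^\Lambda=n/L$ we get, for $1\le b\le n$,
\begin{equation}\label{psi}
b(L_2-1)\le\psi(b)\le b\log\max\{b,n/L\}\le bL.
\end{equation}
Bounding a binomial coefficient gives
\begin{equation}\label{split}
\psi(b+b')\le\psi(b)+\psi(b')+b+b'.
\end{equation}

Drop the subscript from $B_j,\beta_j,t_j,\delta_j$. Let $b_1,b_2,\dots$ be the sizes of the parts into which the blocks of $X$, or the blocks of $Y$, cut $B$. We claim that
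\begin{equation}\label{gain}
\sum_i\psi(b_i)-\psi(\beta)\le-\eta_j\beta\Lambda+O(nL_3).
\end{equation}
We have $\psi(\beta)\ge\log\beta!\ge\beta L-n$. With \eqref{psi}, this proves the claim when $\eta_j=0$. If $j$ is tight, then $\sum b_i^2\le2\tau+n$, and \eqref{psi} and Jensen's inequality give
\[\sum_i\psi(b_i)\le\beta\log\Bigl(\frac{\sum_ib_i^2}{\beta}+\frac nL\Bigr)\le\beta\log(\eta n)+\beta\log\frac{17n}{\beta}\le\beta(L-L_2+L_3)+17n.\]
Since $L_2\ge\eta\Lambda$, the claim follows.

We now treat the three terms of $k_j$. For the first, note that
\[\log(|Y|/|Z_j|)=\sum_{i\le j}\psi(|R_i|)-\Psi(X_j).\]
By \eqref{split} and \eqref{psi}, the sum is at most $\sum_{i\le j}\psi(|R_i\cap B|)+(t-\beta)L+n$. Also $\Psi(X_j)\ge\psi(\beta)+(t-\beta)(L_2-1)$. So \eqref{gain} gives
\[\log(|Y|/|Z_j|)\le\bigl(t-(1+\eta_j)\beta\bigr)\Lambda+O(nL_3).\]

For the third term, bound the same sum by $tL$. A block of size $b\ge n^{0.9}$ has $\psi(b)\ge b(0.9L-1)$, so $\Psi(X_j)\ge0.9\delta L+(t-\delta)L_2-n$. As $0.9L-L_2\ge\frac78\Lambda$,
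\[\log(|Y|/|Z_j|)\le\bigl(t-\tfrac78\delta\bigr)\Lambda+n.\]

For the second term we compare with $X$. Removing $R_i$ from $X_i$ lowers $\Psi$ by at most $|R_i|L$. This is \eqref{psi} when $Q_i$ is empty. Otherwise, with $q=|Q_i|$, $b=|R_i|$ and $b'=|R_i'|$, the decrease is
\[\Lambda+\log\frac{(q+b)!\,b'!}{(q+b')!}\le\Lambda+\log\frac{(q+b)!}{(q+1)!}\le bL.\]
Regard the block $Q_i\cup R_i'$ as descending from $B_i$ and $R_i'$. Let $\widehat B$ be the union of the blocks of $X$ from which $B$ descends, so that $\widehat B\cap U_j=B$. Each of the steps from $X$ to $X_j$ takes place entirely inside or entirely outside $\widehat B$. The steps outside lower $\Psi$ by at most $L\,|V\setminus(U_j\cup\widehat B)|$ in total. The steps inside lower it by
\[\sum_{R\subseteq\widehat B}\psi(|R|)-\psi(\beta)\le L\,|\widehat B\setminus B|+n+\sum_{R\subseteq\widehat B}\psi(|R\cap B|)-\psi(\beta),\]
where $R$ runs over blocks of $X$. By \eqref{gain}, then, $\Psi(X)-\Psi(X_j)\le(n-t)L-\eta_j\beta\Lambda+O(nL_3)$. Finally, $\Psi(Z_j)-\Psi(X_j)\ge(n-t)(L_2-1)$, so
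\[\log(|X|/|Z_j|)\le(n-t-\eta_j\beta)\Lambda+O(nL_3).\qedhere\]
\end{proof}

\subsection{Distances between the intermediate cells}

A cell $Z_j$ can be much smaller than both $X$ and $Y$ only if $k_j$ is large. We next bound the distance across a run of such indices.

Give the vertices independent uniform labels $\sigma(v)\in[0,1]$. For a box $Z$, let $Z(\sigma)$ be the member in which each block is ordered by increasing label. It is uniform on $Z$. If a pair is tied in $Z$ or in $Z'$, then $Z(\sigma)$ and $Z'(\sigma)$ differ on it with probability at most $1/2$.

Let $\cT_j$ be the set of pairs tied in $X_j$, and let $\cP_j$ be the set of pairs in $B_j$ that meet $R_j$. For $0\le q<p\le c$ put
\[\cP(q,p)=\cT_q\cup\cP_{q+1}\cup\dots\cup\cP_p.\]
Since $\cT_j\subseteq\cT_{j-1}\cup\cP_j$, this set contains $\cT_j$ for all $q\le j\le p$. Comparing both with $I_j(\sigma)$ shows that $Z_j(\sigma)$ and $Z_{j-1}(\sigma)$ differ only on $\cT_j\cup\cT_{j-1}$. Hence, for $q\ge1$,
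\begin{equation}\label{support}
Z_p(\sigma)\text{ and }Z_q(\sigma)\text{ differ only on }\cP(q,p).
\end{equation}

For $t_{j-1}<t\le t_j$ define $\beta(t)=\beta_j-(t_j-t)\ge0$. Then
\begin{equation}\label{area}
|\cP_j|=|R_j|\beta_j-\binom{|R_j|+1}{2}\le\int_{t_{j-1}}^{t_j}\beta(t)\,dt.
\end{equation}
Suppose $k_j\ge k$ for a real number $k$. The first two terms in the definition of $k_j$ show that each $t\in(t_{j-1},t_j]$ lies in $[k,n-k]$ and satisfies $\beta(t)\le t-k$. If $j$ is also tight, they show that
\begin{equation}\label{triangle}
\beta(t)\le\varphi(t):=\min\Bigl\{\frac{t-k}{1+\eta},\ \frac{n-k-t}{\eta}\Bigr\}.
\end{equation}
The region under $\varphi$ on $[k,n-k]$ is a triangle of area
\[\Delta(k)=\frac{(n-2k)^2}{2(1+2\eta)}.\]
For $k\le s\le n-k$ it contains the similar triangle with base $[k,s]$, so
\begin{equation}\label{tip}
\int_k^s\varphi(t)\,dt\ge\frac{(s-k)^2}{2(1+2\eta)}\ge\frac{(s-k)^2}{3}.
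\end{equation}

\begin{prop}\label{jump}
Let $k\ge0$ and $1\le q<p\le c$. If $k_j\ge k$ for all $q\le j\le p$, then $k\le n/2$ and
\[\E\,d\bigl(Z_p(\sigma),Z_q(\sigma)\bigr)\le\Delta(k)+n^{1.9}.\]
\end{prop}
\begin{proof}
We have $k\le t_q<t_p\le n-k$. From $k_q\ge k$ we get $\delta_q\le\frac87(t_q-k)$, so
\[|\cT_q|\le\tfrac12\delta_q^2+n^{1.9}\le\tfrac23(t_q-k)^2+n^{1.9}.\]
The pairs in $\cT_q$ are tied in $Z_q$, so each contributes at most $1/2$ to the expected distance. If every $j$ with $q<j\le p$ is tight, then \eqref{support}--\eqref{tip} bound the expected distance by
\[\tfrac12|\cT_q|+\sum_{q<j\le p}|\cP_j|\le\int_k^{t_p}\varphi(t)\,dt+n^{1.9}\le\Delta(k)+n^{1.9}.\]

Otherwise some $B_j$ with $q<j\le p$ contains more than $\tau$ pairs that are tied in $X$ or in $Y$. These pairs lie in $\cT_j\subseteq\cP(q,p)$. Such a pair that is tied in $X$ is tied in $Z_p$, because it lies in $U_p$. Such a pair that is tied in $Y$ lies in some $R_i$, and we claim it is tied in $Z_q$. If $i>q$, then $R_i$ is a block of $Z_q$. If $i\le q$, then the pair lies in $U_q$ and is tied in $X_j$, so it is tied in $X_q$. Thus each of these pairs also contributes at most $1/2$.

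Charge $3/4$ for each pair in $\cT_q$ and $1$ for each other pair in $\cP(q,p)$. Every pair is charged at least its contribution, and more than $\tau$ pairs are overcharged by at least $1/4$. So the expected distance is at most
\begin{align*}
\tfrac34|\cT_q|+\sum_{q<i\le p}|\cP_i|-\frac\tau4
&\le\frac{(t_q-k)^2}{2}+\int_{t_q}^{t_p}(t-k)\,dt-2\eta n^2+n^{1.9}\\
&\le\frac{(n-2k)^2}{2}-2\eta n^2+n^{1.9}.
\end{align*}
This is at most $\Delta(k)+n^{1.9}$, since $0\le n-2k\le n$ and $1-2\eta\le1/(1+2\eta)$.
\end{proof}

\section{Markov Chains Matching the Lower Bound}\label{upper}

We build the chains from random paths. The next lemma is the multicommodity flow bound of Sinclair~\cite{Sinclair}, with the transition probabilities chosen in proportion to the flow.

\begin{lem}\label{flow}
For each $x,y\in\Omega$, let $\gamma_{xy}$ be a random path in $\Omega$ from $x$ to $y$ with at most $N$ steps, each reversing at most $r$ edges. Suppose that every $z\in\Omega$ has {\em load}
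\[\frac1{|\Omega|}\sum_{x,y}\Pr(z\in\gamma_{xy})\le A.\]
Then some symmetric $r$-local chain has $t_{\mix}=O(ANn\log n)$.
\end{lem}
\begin{proof}
Erase loops from the paths. For $z\ne z'$ let
\[P(z,z')=\frac1{4A|\Omega|}\sum_{x,y}\Pr(z\text{ and }z'\text{ are neighbors on }\gamma_{xy}).\]
These entries are symmetric and sum to at most $1/2$ in each row, so they define a lazy $r$-local chain. For any $f:\Omega\to\mathbb R$, the Cauchy--Schwarz inequality along each path gives
\[\Var f=\frac1{2|\Omega|^2}\sum_{x,y}\bigl(f(x)-f(y)\bigr)^2\le\frac{2AN}{|\Omega|}\sum_{\{z,z'\}}P(z,z')\bigl(f(z)-f(z')\bigr)^2.\]
So $\Gap(P)\ge1/(2AN)$. A lazy symmetric chain has $t_{\mix}\le\lceil\log(4|\Omega|)/\Gap(P)\rceil$ by \cite[Theorem~12.3]{LPW}, and $|\Omega|\le n!$.
\end{proof}

We also need concentration. McDiarmid's inequality~\cite{McD} says that if a function of $n$ independent variables changes by at most $b$ when one variable changes, then it exceeds its mean by $\xi$ with probability at most $\exp(-2\xi^2/(nb^2))$. Changing $\sigma(v)$ affects only edges at $v$. So if $D$ is $d(Z(\sigma),Z'(\sigma))$ or $d(x,Z(\sigma))$, then
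\begin{equation}\label{conc}
\Pr\bigl(D>\E D+n^{1.9}\bigr)\le\exp(-2n^{0.8}).
\end{equation}
Finally, set
\[k_*=\tfrac12\Bigl(n-\sqrt{2r(1+2\eta)}+n/L\Bigr).\]
By \eqref{hform}, $k_*\Lambda=h+O(n)$. If $k_*\le k\le n/2$, then
\begin{equation}\label{room}
r\ge\frac{(n-2k+n/L)^2}{2(1+2\eta)}\ge\Delta(k)+2n^{1.9}.
\end{equation}

\subsection{Arbitrary step size}

Here the paths walk through the large intermediate cells by single flips and jump over the others.

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $k=\max\{k_*,0\}$. Given cells $X,Y$ and orientations $x\in X$, $y\in Y$, form a path from $x$ to $y$ out of the following pieces.
\begin{enumerate}
\item Go from $x$ to $X(\sigma)=Z_c(\sigma)$. To do so, treat the vertices in decreasing order of label. Move each by adjacent transpositions to the last place in its block not held by a vertex already treated. Join $y$ to $Y(\sigma)=Z_1(\sigma)$ in the same way.
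\item If $2\le j\le c$ and $\min\{k_j,k_{j-1}\}<k$, go from $Z_j(\sigma)$ to $I_j(\sigma)$ by adjacent transpositions that exchange a vertex of $Q_j$ with one of $R_j$. Continue to $Z_{j-1}(\sigma)$ by adjacent transpositions that exchange a vertex of $Q_j$ with one of $R_j'$.
\item For each maximal run of indices $q\le j\le p$ with $k_j\ge k$, where $q<p$, go from $Z_p(\sigma)$ to $Z_q(\sigma)$ in one step.
\end{enumerate}
The path has $O(n^3)$ steps. By Proposition~\ref{jump}, \eqref{conc} and \eqref{room}, with probability at least $1/2$ every step of type (3) reverses at most $r$ edges. Let $\gamma^{XY}_{xy}$ be the path conditioned on this event. Conditioning at most doubles probabilities.

Take $x$ and $y$ uniform in $X$ and $Y$, independently of $\sigma$, and fix $z\in\Omega$. We bound the chance that the unconditioned path visits $z$. Every state on it lies on a piece of type (1) or (2).

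In a piece of type (1), consider the state after a fixed number of vertices have been treated. Each block ends with a uniformly random ordered subset of its vertices, and the rest keep their order from $x$. So this state is uniform on $X$. Every state of the piece is obtained from one of $n$ such states by moving one vertex within its block. At most $n^2$ states lead to $z$ by such a move, so the piece visits $z$ with probability at most $n^3/|X|$. The same holds for $Y$.

Along a piece of type (2), each block of $I_j$ stays in the order given by $\sigma$. Any state of the piece therefore determines $I_j(\sigma)$, and the piece visits $z$ with probability at most $1/|I_j|$. By \eqref{overlap} and Proposition~\ref{size}, this is at most $2^n\exp(k\Lambda+C_0nL_3)/\min\{|X|,|Y|\}$.

Since $|X||Y|\le|\Omega|\min\{|X|,|Y|\}$, adding over the pieces gives
\[\frac1{|\Omega|}\sum_{x\in X,\,y\in Y}\Pr\bigl(z\in\gamma^{XY}_{xy}\bigr)\le\exp\bigl(k\Lambda+O(nL_3)\bigr).\]
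Assign to each orientation one cell containing it, and let $\gamma_{xy}$ be the path for the cells assigned to $x$ and $y$. By Lemma~\ref{count} there are at most $4^n$ pairs of cells, so every load is at most $\exp(k\Lambda+O(nL_3))$. As $k\Lambda=\max\{h,0\}+O(n)$, Lemma~\ref{flow} finishes the proof.
\end{proof}

\subsection{Beyond the threshold}

For polynomial mixing we cannot afford the factor $4^n$. When $h$ is negative enough, Proposition~\ref{size} supplies intermediate cells so large that they absorb it. Cells with many ties need a separate argument. Call a cell {\em loose} if it has more than $\tau$ tied pairs.

\begin{lem}\label{partner}
To each orientation $x$ lying in a loose cell one can assign an orientation $x'$ with
\[2\eta n^2\le d(x,x')\le\tfrac12\tbinom n2,\]
in such a way that the map $x\mapsto x'$ is at most $3^{1/\eta}$-to-one.
\end{lem}
\begin{proof}
Let $s=\lceil\eta n\rceil$, and choose a loose cell containing $x$. The in-degrees along a block are consecutive integers. In each block, mark the vertices whose in-degree in $x$ is divisible by $s$ and which are followed by at least $s-1$ more vertices of the block. If a block has at least two marks, call the first and last its {\em left} and {\em right ends}, and call the vertices strictly between them its {\em segment}. A block of size $b\ge3s$ has a segment of size at least $b-3s$. So at least $\tau-3sn$ pairs lie within segments.

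For each $b$ fix a permutation of $b$ positions with $\lfloor\frac12\binom b2\rfloor$ inversions. Obtain $x'$ by applying to each segment the permutation for its length. Then $d(x,x')\le\frac12\binom n2$ and $d(x,x')\ge\frac12(\tau-3sn)-n\ge2\eta n^2$.

Call a vertex an {\em anchor} of $x'$ if its in-degree is divisible by $s$ and it is the first vertex of some block of $x'$ of size $s$. This depends only on $x'$. From a vertex of such a block with in-degree $i$, the anchor is found by passing $(i\bmod s)$ times to the last parent. Hence such blocks with different anchors are disjoint, and there are at most $n/s\le1/\eta$ anchors.

All left and right ends are anchors of $x'$. Suppose we are told which anchors are left ends and which are right ends. Following last parents from each right end until a left end is met recovers the segments, and undoing the permutations recovers $x$. So $x'$ has at most $3^{1/\eta}$ preimages.
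\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Let $k=k_*$. If $C$ is large enough, the hypothesis gives $k\Lambda+C_0nL_3\le-2n$, and in particular $k\le-n/L$. Also $h\le0$ gives $\sqrt{2r}\ge(1-\eta)n$, so $r\ge\binom n2-\eta n^2$. Assign to each orientation one cell containing it. Let $x,y$ have assigned cells $X,Y$. We join them by a path of at most two steps.

Suppose first that $X$ is loose. On each edge where $x$ and $x'$ differ, $y$ agrees with one of them. So
\[d(x,y)+d(x',y)\le2\tbinom n2-d(x,x')\le2r,\]
and one of the paths $(x,y)$ and $(x,x',y)$ is allowed. If $Y$ is loose and $X$ is not, use $y'$ in the same way. By Lemma~\ref{partner}, the midpoints of these paths contribute at most $2\cdot3^{1/\eta}$ to any load.

Now suppose neither cell is loose, so that every index $j$ is tight. Pairs tied in $X$ or $Y$ lie in $\cP(0,c)$. With \eqref{support}, this shows that $x$ and $y$ differ only on $\cP(0,c)$. If $k_j\ge k$ for all $j$, then \eqref{area}, \eqref{triangle} and \eqref{room} give
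\[d(x,y)\le\int_0^n\varphi(t)\,dt\le\Delta(k)\le r,\]
and we use the path $(x,y)$.

Otherwise choose $j$ with $k_j<k$, depending only on $X$ and $Y$. Proposition~\ref{size} gives $|Z_j|\ge4^n\min\{|X|,|Y|\}$. All three terms in the definition of $k_j$ are at least $-\eta\beta_j$, so $\beta_j>-k/\eta\ge n/L_2$. Therefore
\[\E\,d\bigl(x,Z_j(\sigma)\bigr)\le\binom n2-\frac12\binom{\beta_j}2\le\binom n2-\eta n^2-n^{1.9}\le r-n^{1.9},\]
and likewise for $y$. By \eqref{conc}, with probability at least $1/2$ the orientation $Z_j(\sigma)$ is within distance $r$ of both $x$ and $y$. Use the path $(x,Z_j(\sigma),y)$ conditioned on this event. By Lemma~\ref{count}, the midpoints of these paths contribute at most
\[\sum_{X,Y}\frac{|X||Y|}{|\Omega|}\cdot\frac{2}{4^n\min\{|X|,|Y|\}}\le2\]
to any load.

The endpoints of all paths contribute at most $2$. So Lemma~\ref{flow} applies with $N=2$ and $A=4+2\cdot3^{1/\eta}$. It gives $t_{\mix}=O(3^{L/L_2}nL)$, which is at most $n^{1+2/L_2}$ for large $n$.
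\end{proof}

The factor $L_3$ in the upper bounds enters only through \eqref{gain}. We do not know whether it can be removed, which would determine $T(n,r)$ up to a factor $e^{O(n)}$ for every $r$.

\end{document}
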